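\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\real}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ND}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Covariance-free drift estimation in the Gaussian Vasicek model]{Covariance-free drift estimation in the non-ergodic Gaussian Vasicek model: a sharp $\sqrt n$ threshold}
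\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the non-ergodic Vasicek model observed at times $0,1,\dots,n$. The driver is an unknown continuous centered Gaussian process with stationary increments, and the only further assumption is that its samples are nondegenerate. Our benchmark for the growth parameter $b$ is the oracle that knows the noise covariance and optimally combines the last $m$ equations of the model. For $m=o(\sqrt n)$ we construct an estimator whose truncated mean-square error is at most $1+o(1)$ times the oracle variance. The bound is non-asymptotic, and it is uniform over all such noises and over $b$ in a compact subset of $(0,\infty)$. The threshold $\sqrt n$ is sharp: for $C\log n\le m<n$, every estimator loses a factor $e^{cm^2/n}$ in the worst case. For the intercept the worst-case loss is unbounded already when $m=3$. The same threshold $\sqrt n$ holds for one-step prediction of a nondegenerate stationary Gaussian sequence with unknown spectrum.
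\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to determine how much is lost, in estimating the drift of a non-ergodic Gaussian Vasicek model, when the covariance of the noise is completely unknown. The model is
\begin{equation}\label{eq:model}
dY_t=(a+bY_t)\,dt+dG_t,\quad t\ge0,\qquad Y_0=y_0,
\end{equation}
where $a,y_0\in\real$, $b>0$, and $G$ is a centered Gaussian process with stationary increments. We observe $Y_0,Y_1,\dots,Y_n$.

Our starting point is the work of Mishura, Ralchenko and Dehtiar \cite{MRD}, where $G$ is a tempered fractional Brownian motion (TFBM). They found the limit laws of the continuous-time least-squares estimators of \cite{MR24}. They also showed that TFBM violates the conditions of the general Gaussian theory of \cite{EsSebaiy}, so a new driver once again required new proofs. This raises the question of what can be guaranteed for all Gaussian drivers at once. Least squares needs no knowledge of the noise, but it makes no use of its correlations either. We ask whether an estimator that is not told the covariance can be as accurate as one that is.

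We compare with the generalized least-squares oracle that knows the covariance and uses the last $m$ equations of the sampled model. Its error has an explicit variance $V_m$. This variance can be smaller than the variance of the noise by an arbitrarily large factor, so we measure errors relative to $V_m$, by a truncated mean square. For $b$ in a compact subset of $(0,\infty)$ and noises with nondegenerate samples, we prove the following.
\begin{itemize}
\item The oracle for $b$ can be matched, with constant $1$ and uniformly over all noises, \emph{if and only if} $m=o(\sqrt n)$. For $C\log n\le m<n$ the worst-case loss is at least $e^{cm^2/n}$.
\item The oracle for $a$ cannot be matched within any finite factor, even if $m=3$ and $b$ is known.
\end{itemize}
The positive result needs no spectral density, no mixing or ergodicity, and no bound on the condition number of the covariance matrix. Counting parameters would suggest the threshold $m=o(n)$. That is indeed the answer when a filter of length $m$ is trained on $n$ independent windows, by the theorem of Reed, Mallett and Brennan \cite{RMB}. For a single trajectory the answer is different.

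The main tool is Proposition~\ref{prop:lev}, a bound on the leverage of a new row in the Hankel matrix of an arbitrary nondegenerate stationary Gaussian sequence. The usual route to such bounds is to compare the empirical covariance matrix with the true one, but without mixing the two need not be close. We compare instead the empirical determinants at two sample sizes. Their expectations are, up to controlled factors, integrals of the same weight against two Gram determinants of exponentials, and these can be compared pointwise.

Least squares in explosive models has a long history. It goes back to \cite{Anderson} for independent errors; see \cite{Blumensaat} for dependent errors and \cite{EEO,EsSebaiy} for Gaussian drivers in continuous time. Maximum likelihood for fractional Brownian noise with known Hurst index is treated in \cite{Tanaka,TXY}. The closest result on adaptation that we know is due to Koul and Pflug \cite{KP}, who adapt to the unknown density of independent errors in an explosive autoregression. Their result is asymptotic and concerns a fixed error law. For the mean of a stationary sequence with known spectrum, see \cite{Adenstedt} and the survey \cite{Ginovyan}. Prediction with unknown spectrum is studied in \cite{Berk,IngWei,EGL}, under the assumption that there is a spectral density bounded away from zero and infinity.

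Several ingredients are borrowed. The estimator combines Capon's minimum-variance filter \cite{Capon} with Prony's idea of reading an exponent from a root of a fitted filter. Averaging over the length of the training sample comes from universal prediction \cite{Algoet,HJW}. The telescoping in Lemma~\ref{l:ls} is the ``be the leader'' argument \cite{KV}, and the link between leverages and determinants is classical \cite{LaiWei}. We also use the Carbery--Wright inequality \cite{CW} and two estimates in the style of \cite{Turan} and \cite{BEK}.

The paper is organized as follows. Section~\ref{sec:main} describes the noise, the oracle and the estimator, and states the results. Section~\ref{sec:proofs} contains the proofs. Appendix~\ref{app:poly} proves the two deterministic estimates just mentioned.

\section{Model description and main result}\label{sec:main}

\subsection{The noise}
Let $\cG$ be the class of continuous centered Gaussian processes $G=\{G_t,t\ge0\}$ with $G_0=0$ and stationary increments, such that $(G_1,\dots,G_k)$ has a nonsingular covariance matrix for every $k$. The last condition holds whenever the spectral measure of $G$ has a nonzero absolutely continuous part. Thus $\cG$ contains fractional Brownian motion and the processes $\sigma B_{H,\lambda}$ of \cite{TFBM,MRD} for all $\sigma,H,\lambda>0$.

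Let $\cS$ be the class of centered stationary Gaussian sequences $\eps=(\eps_t)_{t\in\mathbb Z}$ whose spectral measure $\nu$ on the unit circle has infinite support. Equivalently, all their covariance matrices are nonsingular. Let $\cP_m$ be the space of real polynomials of degree less than $m$. For a polynomial $\varphi(z)=\sum_j\varphi_jz^j$ and a sequence $x$, we write
\[
\varphi[x]_t=\sum_j\varphi_jx_{t-j}.
\]
For $\eps\in\cS$ and $0\le w\le1$, put
\begin{equation}\label{eq:V}
V_m(w,\eps)=\min\bigl\{\Var\varphi[\eps]_0:\ \varphi\in\cP_m,\ \varphi(w)=1\bigr\}>0 .
\end{equation}
Throughout, $\ND$ is a standard normal variable.

\subsection{Parameter estimation in the Gaussian Vasicek model}
Let $G\in\cG$. The solution of \eqref{eq:model} is
\begin{equation}\label{eq:sol}
Y_t=\zeta e^{bt}-\frac ab-S_t,\qquad
S_t=b\int_t^\infty e^{-b(u-t)}(G_u-G_t)\,du,\qquad
\zeta=y_0+\frac ab+S_0 .
\end{equation}
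Here $S$ is the stationary solution of $dS_t=bS_t\,dt-dG_t$. Set
\[
w=e^{-b},\qquad X_t=Y_t-Y_{t-1},\qquad s_t=S_{t-1}-S_t .
\]
Differencing removes $a$ from the equations of the model:
\begin{equation}\label{eq:X}
X_t=(1-w)\zeta w^{-t}+s_t,\qquad X_{t-1}=wX_t+\eps_t,\qquad \eps_t\coloneqq s_{t-1}-ws_t .
\end{equation}
The spectral measures of $\eps$ and of $(G_t-G_{t-1})$ are images, under $y\mapsto e^{iy}$, of the spectral measure of $G$ multiplied by weights that are positive off $2\pi\mathbb Z$. Hence $\eps\in\cS$. We abbreviate $V_m=V_m(w,\eps)$.

\subsubsection*{The oracle}
Let $\varphi^\circ$ attain the minimum in \eqref{eq:V}. The generalized least-squares oracle estimates $w$ by $w^\circ=\varphi^\circ[X]_{n-1}/\varphi^\circ[X]_n$. By \eqref{eq:X},
\[
\varphi^\circ[X]_n\,(w^\circ-w)=\varphi^\circ[\eps]_n ,
\]
which is exactly normal with mean $0$ and variance $V_m$. Also, $\varphi^\circ[X]_n=(1-w)\zeta w^{-n}+\varphi^\circ[s]_n$ and $\Var\varphi^\circ[s]_n\le V_1/(1-w)^2$, so $\varphi^\circ[X]_n/X_n\to1$ in probability. Consequently, for $b^\circ=-\log w^\circ$, the variable $X_{n-1}(b^\circ-b)/\sqrt{V_m}$ is asymptotically standard normal.

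Fix $y_0$ and $0<b_1<b_2<\infty$. For any estimator $\bar b$ based on $Y_0,\dots,Y_n$ and any $L>0$, we therefore define
\[
Z(\bar b)=\frac{X_{n-1}(\bar b-b)}{\sqrt{V_m}},\qquad
\cR_{n,m}(\bar b,L)=\sup_{a\in\real,\ b\in[b_1,b_2],\ G\in\cG}\E\bigl[Z(\bar b)^2\wedge L\bigr].
\]
The random factor $X_{n-1}$ is of order $\zeta e^{bn}$. Dividing by $\zeta$ is what produces the Cauchy-type limit in \cite{MRD}.

\subsubsection*{The estimator}
Put
\[
N=\lfloor n/2\rfloor,\qquad K=m\lceil\sqrt n\,\rceil,\qquad I_l=\Bigl[\frac l{n^2},\frac{l+n}{n^2}\Bigr],\quad l\in\mathbb Z .
\]
Call $l$ \emph{selected} if $(l+1)/n^2\le X_{n-1}/X_n\le(l+n-1)/n^2$. For $2K\le k\le N$, let $\hat P_{l,k}$ solve the convex problem
\begin{equation}\label{eq:prog}
\text{minimize }\sum_{t=n-k}^{n-1}P[X]_t^2\quad\text{over }P\in\cP_{m+1}\text{ with }P[X]_n=0\text{ and }P'\ge1\text{ on }I_l .
\end{equation}
Let $\hat w_{l,k}$ be the point of $I_l$ at which $|\hat P_{l,k}|$ is smallest. Let $\hat w$ be the average of $\hat w_{l,k}$ over all selected $l$ and all $2K\le k\le N$, and put
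\[
\hat b_{n,m}=-\log\hat w .
\]
If one of these steps is not well defined, put $\hat b_{n,m}=0$. The estimator depends only on the data and on $m$.

\subsection{Main result}
Below, $c$ and $C$ denote positive constants that depend only on $b_1$ and $b_2$ and may change from line to line.

\begin{theorem}\label{th:main}
\begin{enumerate}[(i)]
\item Let $m^2/n\le c$. For every $a\in\real$, $b\in[b_1,b_2]$ and $G\in\cG$ there is an event $\Omega_0$ such that
\[
\prob(\Omega_0^c)\le C\Bigl(\frac{m^2}n\Bigr)^{1/6},\qquad
\E\bigl[Z(\hat b_{n,m})^2\ind_{\Omega_0}\bigr]\le1+C\Bigl(\frac{m^2}n\Bigr)^{1/6}.
\]
In particular, $\cR_{n,m}(\hat b_{n,m},L)\le1+C(1+L)(m^2/n)^{1/6}$ for all $L>0$.
\item Let $C\log n\le m<n$. Every estimator $\bar b$ satisfies
\[
\cR_{n,m}(\bar b,L)\ge\E\bigl[(e^{cm^2/n}\ND^2)\wedge L\bigr]\quad\text{for all }L>0 .
\]
\item Let $1\le m_n<n$. Estimators $\bar b_n$ with $\limsup_n\cR_{n,m_n}(\bar b_n,L)\le1$ for all $L>0$ exist if and only if $m_n=o(\sqrt n)$.
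\end{enumerate}
\end{theorem}

We turn to the intercept and suppose that $b$ is known. Then we observe
\begin{equation}\label{eq:xi}
Y_t-e^bY_{t-1}=\theta+\xi_t,\qquad \theta=\frac{a(e^b-1)}b,\qquad \xi_t=e^bS_{t-1}-S_t ,
\end{equation}
for $t=1,\dots,n$. The best linear unbiased estimator of $\theta$ from three consecutive values has variance $V_3(1,\xi)$.

\begin{theorem}\label{th:a}
Let $b>0$ be known and $n\ge3$. Every estimator $\bar\theta$ based on $Y_0,\dots,Y_n$ satisfies
\[
\sup_{a\in\real,\ G\in\cG}\E\Bigl[\frac{(\bar\theta-\theta)^2}{V_3(1,\xi)}\wedge L\Bigr]=L\quad\text{for all }L>0 .
\]
\end{theorem}

The same proofs apply to prediction. The quantity $V_m(0,\eps)$ is the mean-square error of the best predictor of $\eps_n$ from the $m-1$ preceding values. For $2K\le k\le N$, fit an autoregression of order $m-1$ by least squares to the equations with $n-k\le t<n$. Let $\hat\eps_n$ be the average over $k$ of the resulting predictions of $\eps_n$.

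\begin{theorem}\label{th:pred}
There are absolute constants $c,C>0$ with the following properties. For a predictor $\bar\eps_n$ based on $\eps_1,\dots,\eps_{n-1}$ and for $L>0$, let
\[
\cR'_{n,m}(\bar\eps_n,L)=\sup_{\eps\in\cS}\E\Bigl[\frac{(\eps_n-\bar\eps_n)^2}{V_m(0,\eps)}\wedge L\Bigr].
\]
If $m^2/n\le c$, then $\cR'_{n,m}(\hat\eps_n,L)\le1+C(1+L)(m^2/n)^{1/6}$. If $C\log n\le m\le n$ and $n\ge2$, then every predictor satisfies $\cR'_{n,m}(\bar\eps_n,L)\ge\E[(e^{cm^2/n}\ND^2)\wedge L]$.
\end{theorem}

\begin{remark}[Size of the benchmark]
By Szeg\H o's theorem \cite{GS}, as $m\to\infty$,
\[
V_m\downarrow(1-w^2)\exp\biggl\{\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-w^2}{|1-we^{iy}|^2}\log\nu'(e^{iy})\,dy\biggr\},
\]
where $\nu'$ is the density of the absolutely continuous part of $\nu$ with respect to normalized arc length. For TFBM this limit is positive. So if $m\to\infty$ and $m=o(\sqrt n)$, then $\hat b_{n,m}$ matches the oracle of unlimited memory without knowing $H$, $\lambda$ or $\sigma$. If the limit is zero, Theorem~\ref{th:main}(i) gives a rate faster than $e^{bn}$. For example, if the support of $\nu$ omits an arc, then $V_m$ decays exponentially in $m$, by Runge's theorem.
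\end{remark}

\begin{remark}[Scope]
Any fixed sampling step reduces to step $1$ by rescaling time. The lower bounds concern discrete observations only. We do not claim that the exponent $1/6$ is optimal, and we prove no upper bound when $m^2/n$ is large.
\end{remark}

\section{Proofs}\label{sec:proofs}

In Subsection~\ref{ss:rep} we rewrite \eqref{eq:prog} as a perturbed least-squares problem for the stationary sequence $\eps$. In Subsection~\ref{ss:lev} we prove the leverage bound and use it to analyze this problem. Subsection~\ref{ss:low} gives lower bounds in a location model, and Subsection~\ref{ss:end} completes the proofs.

In the upper bounds we write $\delta=m/\sqrt n$ and assume that $\delta\le c$. Then $n$ is large, and $2K\le4\delta n\le N/2$.

\subsection{Representation of the estimator}\label{ss:rep}

\begin{lemma}\label{l:signal}
There is an event $\Omega_1$ with $\prob(\Omega_1^c)\le Ce^{-b_1n/4}$ on which $X_n\ne0$,
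\[
|X_t/X_n|\le3w^{n-t}\quad(n-N\le t\le n),\qquad |X_{n-1}/X_n-w|\le n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $A=(1-w)\zeta$ and $\Omega_1=\{0<\max_{1\le t\le n}|s_t|\le\frac12|A|w^{-n/2}\}$. Put $\sigma_S^2=\Var S_0>0$. Since $\zeta$ is normal with variance $\sigma_S^2$, we have $\prob(|\zeta|\le w^{n/4}\sigma_S)\le w^{n/4}$. By Chebyshev's inequality,
\[
\prob\Bigl(\max_{1\le t\le n}|s_t|>\tfrac12(1-w)w^{-n/4}\sigma_S\Bigr)\le\frac{16nw^{n/2}}{(1-w)^2}.
\]
This proves the bound on $\prob(\Omega_1^c)$. On $\Omega_1$, formula \eqref{eq:X} gives $\frac12|A|w^{-t}\le|X_t|\le\frac32|A|w^{-t}$ for $n/2\le t\le n$. It also gives $|X_{n-1}/X_n-w|=|\eps_n/X_n|\le2w^{n/2}\le n^{-2}$.
\end{proof}

Define the non-random closed convex sets
\[
\cC_l=\bigl\{\varphi\in\cP_m:\ \bigl((z-w)\varphi(z)\bigr)'\ge1\text{ for }z\in I_l\bigr\}.
\]
For $\cC\subset\cP_m$, let $V(\cC)=\inf_{\varphi\in\cC}\Var\varphi[\eps]_0$.

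\begin{lemma}\label{l:rep}
Let $w\in I_l$. Then $V(\cC_l)\le(1+Cm/n)V_m$. If $X_n\ne0$ and $\beta_t=X_t/X_n$, then \eqref{eq:prog} is equivalent to the problem
\begin{equation}\label{eq:prog2}
\text{minimize }\sum_{t=n-k}^{n-1}\bigl(\varphi[\eps]_t-\beta_t\varphi[\eps]_n\bigr)^2\quad\text{over }\varphi\in\cC_l .
\end{equation}
If \eqref{eq:prog2} has a unique solution $\hat\varphi_{l,k}$, then $|X_n(\hat w_{l,k}-w)|\le|\hat\varphi_{l,k}[\eps]_n|$.
\end{lemma}

\begin{proof}
The polynomial $\varphi^\circ$ has no zero $\alpha$ with $|\alpha|<1$. Otherwise, replace its factor $z-\alpha$ by $1-\bar\alpha z$, and do the same for $\bar\alpha$ if $\alpha$ is not real. This preserves the modulus on the unit circle and strictly increases it at $w$, which contradicts optimality. Hence $|(\varphi^\circ)'/\varphi^\circ|\le Cm$ on $I_l$. Since $I_l$ has length $1/n$, it follows that $((z-w)\varphi^\circ)'\ge1-Cm/n$ on $I_l$. Thus $(1-Cm/n)^{-1}\varphi^\circ\in\cC_l$, which proves the first claim.

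Write $P\in\cP_{m+1}$ as $P=(z-w)\varphi+P(w)$ with $\varphi\in\cP_m$. By \eqref{eq:X},
\[
P[X]_t=\varphi[\eps]_t+P(w)X_t .
\]
So the constraint $P[X]_n=0$ means that $P(w)=-\varphi[\eps]_n/X_n$, and substituting this value gives \eqref{eq:prog2}. Finally, $\hat P_{l,k}'\ge1$ on $I_l$ implies $|\hat w_{l,k}-w|\le|\hat P_{l,k}(w)|$.
\end{proof}

\subsection{Leverage of a stationary Gaussian sequence}\label{ss:lev}

Let $\eps\in\cS$ and $v_t=(\eps_t,\dots,\eps_{t-m+1})^\top$. For $k\ge m$ put
\[
\Gamma_k=\sum_{t=n-k}^{n-1}v_tv_t^\top,\qquad
h_k=v_n^\top\Gamma_k^{-1}v_n=\sup_{\varphi\in\cP_m\setminus\{0\}}\frac{\varphi[\eps]_n^2}{\sum_{t=n-k}^{n-1}\varphi[\eps]_t^2}.
\]
The determinant of $\Gamma_k$ is a nonzero polynomial in variables that have a joint density, so $\Gamma_k$ is a.s.\ invertible. The \emph{leverage} $h_k$ is nonincreasing in $k$.

\begin{proposition}\label{prop:lev}
There is an absolute constant $C_0$ such that, for every $\eps\in\cS$, every $m\ge1$ and every positive multiple $K$ of $m$,
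\[
\E\log(1+h_{2K})\le C_0\,m^2/K .
\]
\end{proposition}

\begin{proof}
In this proof $C$ is an absolute constant.

\emph{Step 1: the expected determinant.}
For a set of times $J=\{t_1<\dots<t_m\}$, let $D_J=\det(v_{t_1},\dots,v_{t_m})$. By the Cauchy--Binet formula, $\det\Gamma_k=\sum_JD_J^2$, where $J\subset[n-k,n-1]$.

The minor $D_J$ is a homogeneous polynomial of degree $m$ in at most $m^2$ of the variables $\eps_t$. Let $g=(g_1,\dots,g_r)$, $r\le m^2$, be an orthonormal basis of their span. Then $D_J=\langle T_J,g^{\otimes m}\rangle$ for a symmetric tensor $T_J$. The projection of $D_J$ onto the $m$th Wiener chaos has second moment $m!\,\|T_J\|^2$. On the other hand, $|D_J|\le\|T_J\|\,|g|^m$ and $\E|g|^{2m}=r(r+2)\cdots(r+2m-2)$. Therefore
\begin{equation}\label{eq:chaos}
\|T_J\|^2\le\E D_J^2\le(3m^2)^m\|T_J\|^2 .
\end{equation}

We compute $\|T_J\|$ through the isometry $\eps_t\mapsto z^t$ into $L^2(\nu)$. It takes $T_J$ to the symmetrization in $z_1,\dots,z_m$ of
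\[
\sum_\pi\sgn\pi\prod_{i=1}^mz_i^{t_i-\pi(i)+1}=\Delta(z)\prod_{i=1}^mz_i^{t_i},\qquad
\Delta(z)\coloneqq\det\bigl(z_i^{1-j}\bigr)_{i,j=1}^m ,
\]
where $\pi$ runs over the permutations of $\{1,\dots,m\}$. Since $\Delta$ is antisymmetric, this symmetrization equals $\Delta(z)\det(z_i^{t_j})/m!$. We sum over $J$ and use the Cauchy--Binet formula again, together with $|z_i|=1$:
\begin{equation}\label{eq:integral}
\sum_J\|T_J\|^2=\frac1{(m!)^2}\int|\Delta(z)|^2\det A_k(z)\,\nu^{\otimes m}(dz),\qquad
A_k(z)=\biggl(\sum_{t=0}^{k-1}z_i^t\bar z_j^t\biggr)_{i,j=1}^m .
\end{equation}

\emph{Step 2: doubling the sample.}
By Lemma~\ref{l:turan}, $A_{2K}(z)\le2m\,81^mA_K(z)$ in the order of Hermitian matrices, for every $z$. Hence $\det A_{2K}(z)\le(2m\,81^m)^m\det A_K(z)$. By \eqref{eq:chaos} and \eqref{eq:integral},
\begin{equation}\label{eq:doubling}
\E\det\Gamma_{2K}\le e^{Cm^2}\,\E\det\Gamma_K .
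\end{equation}

\emph{Step 3: passing to logarithms.}
The Carbery--Wright inequality \cite[Theorem~8]{CW} states that a nonzero polynomial $p$ of degree at most $d$ in independent standard normal variables satisfies
\[
\prob\bigl(|p|\le x\,\E|p|\bigr)\le Cd\,x^{1/d},\qquad x>0 .
\]
Integrating this bound gives $\E\log|p|\ge\log\E|p|-d(1+\log(Cd))$. We apply it to $p=\det\Gamma_k$ with $d=2m$. It shows that $F(k)\coloneqq\E\log\det\Gamma_k$ is finite for $k\ge m$, and that $F(K)\ge\log\E\det\Gamma_K-Cm^2$. By Jensen's inequality and \eqref{eq:doubling},
\[
F(2K)-F(K)\le Cm^2 .
\]

\emph{Step 4: telescoping.}
We have $1+h_k=\det(\Gamma_k+v_nv_n^\top)/\det\Gamma_k$. By stationarity, $\Gamma_k+v_nv_n^\top$ has the law of $\Gamma_{k+1}$. Thus $\E\log(1+h_k)=F(k+1)-F(k)$. Since $h_k$ is nonincreasing,
\[
K\,\E\log(1+h_{2K})\le\sum_{k=K}^{2K-1}\E\log(1+h_k)=F(2K)-F(K)\le Cm^2 .\qedhere
\]
\end{proof}

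For our choice of $K$ we have $m^2/K\le\delta$. Markov's inequality therefore gives
\begin{equation}\label{eq:Omega2}
\prob(\Omega_2^c)\le C\delta^{1/3},\qquad\text{where }\Omega_2=\{h_{2K}\le\delta^{2/3}\}.
\end{equation}

\begin{lemma}\label{l:ls}
Let $\eps\in\cS$, $0\le w\le e^{-b_1}$, and let $\cC\subset\cP_m$ be a non-random, nonempty, closed convex set. Let $\beta_t$ be random variables, and let $\Omega_0\subset\Omega_2$ be an event on which $|\beta_t|\le3w^{n-t}$ for $n-N\le t<n$. Then on $\Omega_0$ the problem \eqref{eq:prog2}, with $\cC$ in place of $\cC_l$, has a unique solution $\hat\varphi_k$ for each $2K\le k\le N$, and
\[
\frac1{N-2K+1}\sum_{k=2K}^N\E\bigl[\hat\varphi_k[\eps]_n^2\ind_{\Omega_0}\bigr]\le(1+C\delta^{1/3})V(\cC).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an unperturbed problem.}
For an interval of integers $J$, let $M_J=\inf_{\varphi\in\cC}\sum_{t\in J}\varphi[\eps]_t^2$. By stationarity, $\E M_J$ depends only on $k=|J|$. Call it $e_k$. Then $0=e_0\le e_1\le\cdots$ and $e_k\le kV(\cC)$.

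For $k\ge2K$, let $\varphi_k^*$ be the a.s.\ unique minimizer for $J=[n-k,n]$. For $0\le j\le k$,
\[
\varphi_k^*[\eps]_{n-j}^2\le M_{[n-k,n]}-M_{[n-k,n-j-1]} .
\]
The right-hand side has expectation $e_{k+1}-e_{k-j}$. Summing over $k$ gives
\begin{equation}\label{eq:leader}
\sum_{k=2K\vee j}^N\E\,\varphi_k^*[\eps]_{n-j}^2\le(j+1)e_{N+1}\le(j+1)(N+1)V(\cC).
\end{equation}

\emph{Step 2: comparison of the two problems.}
Fix $k$ and work on $\Omega_0$. With sums over $n-k\le t<n$, put
\[
\langle\varphi,\psi\rangle=\sum\varphi[\eps]_t\psi[\eps]_t,\qquad
B(\varphi)=\sum\beta_t\varphi[\eps]_t,\qquad
|\beta|^2=\sum\beta_t^2,\qquad
\tau(\varphi)=\varphi[\eps]_n .
\]
In the norm defined by this inner product,
\[
|\tau(\varphi)|\le\delta^{1/3}\|\varphi\|,\qquad |B(\varphi)|\le|\beta|\,\|\varphi\|,\qquad |\beta|\le C .
\]
The objective in \eqref{eq:prog2} is $Q(\varphi,\varphi)$, where
\[
Q(\varphi,\psi)=\langle\varphi,\psi\rangle-\tau(\varphi)B(\psi)-B(\varphi)\tau(\psi)+|\beta|^2\tau(\varphi)\tau(\psi).
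\]
Since $\delta\le c$, we have $Q(\varphi,\varphi)\ge\frac12\|\varphi\|^2$. So $\hat\varphi_k$ exists and is unique.

Let $D=\hat\varphi_k-\varphi_k^*$, $\tau^*=\tau(\varphi_k^*)$ and $B^*=B(\varphi_k^*)$. The first-order conditions of the two convex problems give
\[
Q(\hat\varphi_k,D)\le0,\qquad \langle\varphi_k^*,D\rangle+\tau^*\tau(D)\ge0 .
\]
Consequently,
\[
\tfrac12\|D\|^2\le-Q(\varphi_k^*,D)\le(1-|\beta|^2)\tau^*\tau(D)+\tau^*B(D)+B^*\tau(D)\le C\bigl(|\tau^*|+|B^*|\bigr)\|D\| .
\]
Combining this with $|\tau(D)|\le\delta^{1/3}\|D\|$ and the bound on $\beta_t$, we obtain
\[
|\hat\varphi_k[\eps]_n|\le|\varphi_k^*[\eps]_n|+C\delta^{1/3}\sum_{j=0}^kw^j\,|\varphi_k^*[\eps]_{n-j}| .
\]

Now apply Minkowski's inequality in $L^2$ of the product of $\prob$ and the uniform law of $k$, and use \eqref{eq:leader}. Since $\sum_jw^j\sqrt{j+1}\le C$ and $(N+1)/(N-2K+1)\le1+C\delta$, the lemma follows.
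\end{proof}

\subsection{Lower bounds in a location model}\label{ss:low}

For $0\le w\le1$ and $m\le n$, consider the observations
\begin{equation}\label{eq:loc}
x_t=\theta w^{n-t}+\eps_t,\qquad t=1,\dots,n,
\end{equation}
with the convention $0^0=1$. The unknowns are $\theta\in\real$ and the law of $\eps\in\cS$, whose spectral measure is assumed to have no atom at $1$. Let $\cB_{n,m}(w,L)$ be the supremum, over priors on these unknowns, of the Bayes risk for the loss
\[
\frac{(\bar\theta-\theta)^2}{V_m(w,\eps)}\wedge L .
\]

The priors below add to the noise very large sinusoids whose frequencies are slightly uncertain. The oracle knows the frequencies and removes the sinusoids. The statistician must also remove their derivatives with respect to the frequencies.

\begin{lemma}\label{l:bayes}
Let $0<\omega_1<\dots<\omega_d<\pi$ and $p(z)=\prod_{j=1}^d(1-2z\cos\omega_j+z^2)$. Let $u\in\cS$ have a spectral density. Let $\psi_0\in\cP_{m-2d}$ satisfy $p(w)\psi_0(w)=1$, and put $\bar V=\Var(p\psi_0)[u]_0$. Let $\chi_1,\dots,\chi_d$ be independent, uniform on $[0,2\pi]$ and independent of $\ND$. Let $W$ be the minimum of $\Var(p\psi)[u]_0$ over all $\psi\in\cP_{n-2d}$ such that
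\begin{equation}\label{eq:constraints}
p(w)\psi(w)=1,\qquad \re\bigl(e^{i\chi_j}\psi(e^{i\omega_j})\bigr)=0,\quad j=1,\dots,d,
\end{equation}
with $\min\varnothing=\infty$. Then $\cB_{n,m}(w,L)\ge\E[(W\ND^2/\bar V)\wedge L]$.
\end{lemma}

\begin{proof}
Fix $\kappa,\Lambda>0$. Let $\eta_0,\dots,\eta_d$ be standard normal. Let $c_j,c_j'$ be complex variables with independent standard normal real and imaginary parts. All these variables are independent of each other and of $u$. The prior is given by
\[
\theta=\kappa\eta_0,\qquad \omega_j'=\omega_j+\kappa\eta_j/\Lambda,\qquad
\eps_t=u_t+\sum_{j=1}^d\re\bigl((\Lambda c_j+\kappa c_j')e^{i\omega_j't}\bigr).
\]
Given $\omega'$, the sequence $\eps$ is an admissible noise for a.e.\ $\omega'$. Let $\tilde p$ be defined as $p$, with $\omega'$ in place of $\omega$. The filter $\tilde p\psi_0$ annihilates the sinusoids. Normalizing it at $w$, we get $\limsup_{\Lambda\to\infty}V_m(w,\eps)\le\bar V$.

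Reveal $c_1,\dots,c_d$ to the statistician. This can only lower the Bayes risk. Subtract the known term $\Lambda\sum_j\re(c_je^{i\omega_jt})$ from $x_t$. Given all $c_j$ and $\eta_j$, the remaining vector is Gaussian. As $\Lambda\to\infty$, its mean and covariance converge to those of
\begin{equation}\label{eq:linear}
\theta w^{n-t}+u_t+\kappa\sum_{j=1}^d\Bigl(\re(c_j'e^{i\omega_jt})+\eta_j\,t\re(ic_je^{i\omega_jt})\Bigr),\qquad t=1,\dots,n .
\end{equation}
The limiting covariance is nonsingular, so the laws converge in total variation. As the loss is bounded, $\cB_{n,m}(w,L)$ is at least the Bayes risk in the model \eqref{eq:linear} for the loss $((\bar\theta-\theta)^2/\bar V)\wedge L$.

Given the $c_j$, the model \eqref{eq:linear} is jointly Gaussian. The posterior law of $\theta$ is therefore normal, with variance
\[
W_\kappa=\min_{\varphi\in\cP_n}\Bigl\{\Var\varphi[u]_0+\kappa^2(1-\varphi(w))^2+\kappa^2\sum_g\varphi[g]_n^2\Bigr\}.
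\]
Here $g$ runs over the $3d$ sequences $\cos\omega_jt$, $\sin\omega_jt$ and $t\re(ic_je^{i\omega_jt})$. The posterior mean is optimal for our loss, so the Bayes risk equals $\E[(W_\kappa\ND^2/\bar V)\wedge L]$.

As $\kappa\to\infty$, $W_\kappa$ increases to the minimum of $\Var\varphi[u]_0$ subject to $\varphi(w)=1$ and $\varphi[g]_n=0$ for all $g$. The conditions for the cosines and sines say that $\varphi=p\psi$. The remaining conditions then read
\[
\re\bigl(ic_je^{i\omega_j(n-1)}p'(e^{-i\omega_j})\psi(e^{-i\omega_j})\bigr)=0 .
\]
The zeros of $p$ are simple and the arguments of the $c_j$ are independent and uniform. So these conditions have the same law as those in \eqref{eq:constraints}. Monotone convergence completes the proof.
\end{proof}

\begin{proposition}\label{prop:low}
\begin{enumerate}[(i)]
\item If $0\le w\le e^{-b_1}$, $n\ge2$ and $C\log n\le m\le n$, then $\cB_{n,m}(w,L)\ge\E[(e^{cm^2/n}\ND^2)\wedge L]$.
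\item If $n\ge3$, then $\cB_{n,3}(1,L)=L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\|\psi\|_2$ be the Euclidean norm of the coefficients of $\psi$. Spectral densities are taken with respect to normalized arc length.

(i) Apply Lemma~\ref{l:bayes} with $d=\lfloor m/4\rfloor$ and $\omega_j=jy$, where $y>0$ is small. Let $u$ have spectral density $(|p|^2+\gamma)^{-1}$ with $\gamma>0$, and let $\psi_0$ be proportional to $\sum_{j<m-2d}w^jz^j$. Then
\[
\bar V\le\|\psi_0\|_2^2\le\frac{1-w^2}{(1-w^m)\,p(w)^2}.
\]
As $\gamma\downarrow0$, the quadratic form $\Var(p\psi)[u]_0$ converges to $\|\psi\|_2^2$ on the finite-dimensional space $\cP_{n-2d}$. Hence
\begin{equation}\label{eq:By}
\cB_{n,m}(w,L)\ge\E\Bigl[\Bigl(\frac{1-w^m}{1-w^2}\,W_y\,\ND^2\Bigr)\wedge L\Bigr],
\end{equation}
where $W_y$ is the minimum of $\|\psi\|_2^2$ over $\psi\in\cP_n$ with $\psi(w)=1$ and $\re(e^{i\chi_j}\psi(e^{ijy}))=0$ for $j=1,\dots,d$.

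Now let $y\downarrow0$, keeping $n$ and $d$ fixed. Expand $\psi(e^{ix})=\sum_{r\ge0}q_r(ix)^r$, where the $q_r$ are real. The last $d$ constraints give
\[
\sum_{r=0}^{d-1}j^r\cos(\chi_j+r\pi/2)\,q_ry^r=O(y^d\|\psi\|_2),\qquad j=1,\dots,d .
\]
The determinant of the matrix $(j^r\cos(\chi_j+r\pi/2))_{j,r}$ is a trigonometric polynomial in $\chi$. It is not identically zero. Indeed, take $\chi_j=0$ for $j\le\lceil d/2\rceil$ and $\chi_j=\pi/2$ otherwise. Then the matrix splits into two nonsingular Vandermonde-type blocks, one for even $r$ and one for odd $r$.

So the matrix is a.s.\ invertible, and $q_r=O(y\|\psi\|_2)$ for $r<d$. Every limit as $y\downarrow0$ of a bounded family of admissible polynomials thus has a zero of order at least $d$ at $1$. If the constant in $m\ge C\log n$ is large enough, Lemma~\ref{l:zero} applies and gives
\[
\liminf_{y\downarrow0}W_y\ge(1-w^2)e^{cm^2/n}\quad\text{a.s.}
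\]
We insert this in \eqref{eq:By} by Fatou's lemma. The factor $1-w^m$ is absorbed by decreasing $c$, because $m\ge C\log n$.

(ii) Apply Lemma~\ref{l:bayes} with $d=1$, $\omega_1=y$, white noise $u$ of unit variance, and $\psi_0=1/p(1)$. Then $\bar V\le6/p(1)^2$. If $\psi$ satisfies \eqref{eq:constraints}, then
\[
\frac{|\cos\chi_1|}{p(1)}\le|\psi(e^{iy})-\psi(1)|\le C_n\,y\,\|\psi\|_2 .
\]
By compactness, $\|p\psi\|_2\ge c_n\|\psi\|_2$ for all $y\in[0,\pi]$. Here $c_n,C_n>0$ depend only on $n$. Hence $W/\bar V\ge c_n^2\cos^2\chi_1/(6C_n^2y^2)$, which tends to infinity a.s.\ as $y\downarrow0$.
\end{proof}

\subsection{Proof of Theorems \ref{th:main}--\ref{th:pred}}\label{ss:end}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $\Omega_0=\Omega_1\cap\Omega_2$. By Lemma~\ref{l:signal} and \eqref{eq:Omega2}, $\prob(\Omega_0^c)\le C\delta^{1/3}$. On $\Omega_0$ at least $n-2$ indices $l$ are selected. All of them belong to the non-random set $\{l:w\in I_l\}$, which has at most $n+1$ elements. By Lemma~\ref{l:rep} and Jensen's inequality, on $\Omega_0$,
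\[
X_n^2(\hat w-w)^2\le\frac1{(n-2)(N-2K+1)}\sum_{l:\,w\in I_l}\ \sum_{k=2K}^N\hat\varphi_{l,k}[\eps]_n^2 .
\]
Lemma~\ref{l:ls} and the bound on $V(\cC_l)$ now give
\[
\E\bigl[X_n^2(\hat w-w)^2\ind_{\Omega_0}\bigr]\le(1+C\delta^{1/3})V_m .
\]
On $\Omega_0$ we also have $|\hat w-w|\le1/n$ and $|X_{n-1}|\le(w+n^{-2})|X_n|$. Therefore
\[
|X_{n-1}(\hat b_{n,m}-b)|\le(1+C/n)\,|X_n(\hat w-w)| .
\]
Since $\delta^{1/3}=(m^2/n)^{1/6}$, the claim follows.
\end{proof}

For the lower bounds, we first note that for each $b>0$ every law in $\cS$ occurs as the law of $\xi$ in \eqref{eq:xi}. Indeed, given $\xi\in\cS$, put $S_t=\sum_{j\ge1}e^{-bj}\xi_{t+j}$ for integer $t$. Place the spectral measure of this sequence symmetrically on $[-\pi,\pi]$. This defines a continuous stationary Gaussian process $S$ on $\real$ with the same law at integer times. Then $G_t=S_0-S_t+b\int_0^tS_u\,du$ belongs to $\cG$ and has the required property. We also note that $\eps_t=-w(\xi_t-\xi_{t-1})$, by \eqref{eq:X} and \eqref{eq:xi}.

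\begin{proof}[Proof of Theorem~\ref{th:main}(ii) and (iii)]
Fix $b\in(b_1,b_2)$ and $w=e^{-b}$. We show that
\begin{equation}\label{eq:transfer}
\cR_{n,m}(\bar b,L)\ge\cB_{n-1,m}(w,L).
\end{equation}
Take any prior on $(\theta,\eps)$ in the model \eqref{eq:loc}. For $0<r<1$ and large $\Lambda$, we turn it into a prior on the Vasicek model as follows.
\begin{itemize}
\item The growth parameter is $b'=b-\theta w^{n-2}/\Lambda^2$, or $b$ if this value lies outside $[b_1,b_2]$. Put $w'=e^{-b'}$.
\item The driver is chosen so that $\xi_t=-(1/w')\sum_{j\ge0}r^j\eps_{t-j}$. The noise in \eqref{eq:X} is then $\eps^{(r)}_t=\sum_{j\ge0}r^j(\eps_{t-j}-\eps_{t-j-1})$.
\item The intercept is determined by $a(e^{b'}-1)/b'=\Lambda^2+\Lambda\eta$, where $\eta$ is an independent standard normal variable.
\end{itemize}
The data are in one-to-one correspondence with the vector formed by $(X_1-\Lambda^2)/\Lambda$ and
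\[
X_{t-1}-wX_t=(w'-w)X_t+\eps_t^{(r)},\qquad t=2,\dots,n .
\]
Given $\theta$ and the law of $\eps$, this vector is Gaussian. As $\Lambda\to\infty$, we have $X_t/\Lambda^2\to w^{1-t}$ in $L^2$ and $\Lambda^2(w'-w)\to\theta w^{n-1}$. So the vector converges in $L^2$ to
\[
\bigl(\eta,\ (\theta w^{n-t}+\eps_t^{(r)})_{t=2}^n\bigr).
\]
The limit is nondegenerate, so the laws also converge in total variation. Moreover, $V_m(w',\eps^{(r)})\to V_m(w,\eps^{(r)})$, and
\[
X_{n-1}(\bar b-b')=\theta-\bar\theta+o_{\prob}(1),\qquad\text{where }\bar\theta=X_{n-1}(b-\bar b)\text{ is a statistic.}
\]
The loss is bounded and uniformly continuous, and $\eta$ carries no information. Hence $\cR_{n,m}(\bar b,L)$ is at least the Bayes risk in \eqref{eq:loc} with $n-1$ observations and noise $\eps^{(r)}$.

Finally, $\eps_t^{(r)}\to\eps_t$ in $L^2$ as $r\uparrow1$, because the spectral measure of $\eps$ has no atom at $1$. So the laws of the observations converge in total variation and $V_m(w,\eps^{(r)})\to V_m(w,\eps)$. This proves \eqref{eq:transfer}, and (ii) follows from Proposition~\ref{prop:low}(i).

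In (iii), sufficiency follows from (i). For necessity, suppose that $m_n^2/n\ge\gamma>0$ along a subsequence. Then (ii) applies along it for large $n$, and $\E[(e^{c\gamma}\ND^2)\wedge L]>1$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:a}]
By \eqref{eq:xi}, the data are equivalent to the model \eqref{eq:loc} with $w=1$. Every law in $\cS$ occurs as the noise, so Proposition~\ref{prop:low}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pred}]
We use the preceding results with $w=0$ and $b_1=1$, so all constants are absolute. Apply Lemma~\ref{l:ls} with $\beta_t=0$, $\Omega_0=\Omega_2$ and $\cC=\{\varphi\in\cP_m:\varphi(0)=1\}$. Then $\hat\varphi_k[\eps]_n$ is the error of the $k$th least-squares prediction. Jensen's inequality and \eqref{eq:Omega2} give the upper bound.

A predictor $\bar\eps_n$ defines the estimator $\bar\theta=x_n-\bar\eps_n(x_1,\dots,x_{n-1})$ in the model \eqref{eq:loc} with $w=0$. Its error is $\eps_n-\bar\eps_n$. So the lower bound follows from Proposition~\ref{prop:low}(i).
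\end{proof}

\appendix

\section{Two estimates for exponential sums and polynomials}\label{app:poly}

The first estimate is a discrete inequality of Tur\'an type \cite{Turan}.

\begin{lemma}\label{l:turan}
Let $f(t)=\sum_{j=1}^m\alpha_jz_j^t$ with $\alpha_j\in\mathbb C$ and $|z_j|=1$. Let $K=mq$ for a positive integer $q$. Then
\[
\sum_{t=0}^{2K-1}|f(t)|^2\le2m\,81^m\sum_{t=0}^{K-1}|f(t)|^2 .
\]
\end{lemma}

\begin{proof}
Let $y_j=z_j^q$ and $0\le M<2m$. By Newton's interpolation formula, $y^M$ agrees at $y_1,\dots,y_m$ with the polynomial
\[
\sum_{i=0}^{m-1}c_i\,(y-y_1)\cdots(y-y_i).
\]
Here $c_i$ is the complete homogeneous symmetric polynomial of degree $M-i$ in $y_1,\dots,y_{i+1}$, and $c_i=0$ if $i>M$. Thus $|c_i|\le\binom Mi$. The interpolating polynomial has degree less than $m$, and the moduli of its coefficients sum to at most $\sum_i\binom Mi2^i\le9^m$. Hence
\[
|f(r+qM)|\le9^m\max_{0\le i<m}|f(r+qi)| .
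\]
Square this and sum over $0\le r<q$ and $0\le M<2m$.
\end{proof}

The second estimate says that a zero of high order at $1$ makes a polynomial small inside the disc; compare \cite{BEK}.

\begin{lemma}\label{l:zero}
Let $0\le w<1$ and $C_w=(1+w)/(1-w)$. Let $\psi\in\cP_n$ have a zero of order at least $d$ at $1$, where $1+\log(C_wn)\le d\le n$. Then
\[
(1-w^2)\psi(w)^2\le\exp\Bigl\{-\frac{d^2}{\pi e^2C_wn}\Bigr\}\|\psi\|_2^2 .
\]
\end{lemma}

\begin{proof}
Assume that $\|\psi\|_2=1$, so $|\psi|\le\sqrt n$ on the unit circle. Bernstein's inequality and Taylor's formula give
\[
|\psi(e^{iy})|\le\sqrt n\,\frac{(n|y|)^d}{d!}.
\]
Hence $|\psi|^2\le ne^{-2d}$ on the arc $J=\{e^{iy}:|y|\le d/(e^2n)\}$. Its normalized length is $|J|=d/(\pi e^2n)$.

Let $\Pi$ be the harmonic measure of the disc at $w$. Its density is $(1-w^2)/|1-wz|^2\ge1/C_w$, so $q\coloneqq\Pi(J)\ge|J|/C_w$. Put $g(z)=\psi(z)(1-wz)/\sqrt{1-w^2}$. Then
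\[
g(w)^2=(1-w^2)\psi(w)^2,\qquad \int|g|^2\,d\Pi=1,\qquad \int_J|g|^2\,d\Pi\le|J|\,ne^{-2d}.
\]
We use the subharmonicity of $\log|g|$, and then Jensen's inequality on $J$ and on its complement:
\[
\log g(w)^2\le q\log\frac{|J|\,ne^{-2d}}q+(1-q)\log\frac1{1-q}\le q\bigl(\log(C_wn)-2d+1\bigr)\le-qd .
\]
Since $qd\ge d^2/(\pi e^2C_wn)$, the lemma follows.
\end{proof}

\end{document}
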